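\documentclass[a4paper,12pt]{article}
\usepackage{latexsym, amsmath, amssymb, amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\varphi}
\newcommand{\D}{\Delta}
\newcommand{\up}[1]{\lceil #1\rceil}

\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\par\medskip\noindent{\bf Proof.}}%
{\nopagebreak\hfill$\Box$\par\medskip}

\begin{document}

\title{DUEL WITH SILENT AND NOISY BULLETS\\ IN AN ARBITRARY PRESCRIBED ORDER}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the zero-sum duel in which the players have $m$ and $n$ bullets,
each silent or noisy, and fire them in prescribed orders known to both.
The effectiveness functions are continuous and increase strictly from $0$
to~$1$. The value is given by the unique solution of a system of
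differential-difference equations, and $\eps$-optimal strategies are given
by an explicit recursion. For $m$ silent bullets against $n$ noisy ones we
construct a saddle point, provided the effectiveness functions have
continuous positive derivatives. For equal effectiveness functions we find
the value in closed form up to $O(1/(m+n))$. If the profits are also equal,
$m$ silent bullets are a fair match for $m+\frac14\log m+O(1)$ noisy ones.
\end{abstract}

\section{Introduction}

A duel is a zero-sum game of timing. Each of two players holds a stock of
bullets and chooses when to fire them. A later shot is more likely to hit,
but the first hit ends the game. A bullet is {\it noisy\/} if the opponent
learns at once that it has been fired, and {\it silent\/}
otherwise~\cite{kar,rad}.

Restrepo~\cite{res} solved the duel with any numbers of bullets when all
of them are silent. Fox and Kimeldorf~\cite{fk} did so when all are noisy.
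When both kinds are present, the solutions known to us leave one of the
players with only one or two bullets. They include one silent bullet
against one noisy~\cite{kar}, a silent and a noisy bullet against one
noisy~\cite{smi}, several silent bullets against one noisy~\cite{sty},
a mixed stock against one noisy~\cite{ro}, and two noisy bullets against
one silent with equal effectiveness functions~\cite{kur}. We know of no
earlier solution even for $m$ silent bullets against $n$ noisy ones.

Our starting point is a different game, the noisy fighter-bomber duel, in
which one player spends an infinitely divisible resource in full view of
his opponent. Positselskaya~\cite{pos} solved it by finding, for each pair
of current resources, a moment $T$ at which it does not matter who acts.
We show that a silent bullet behaves like a unit of such a resource.
The quantity being spent is the conditional probability that the bullet is
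still in the gun. This leads to three results.
\begin{enumerate}
\item
For any prescribed orders of silent and noisy bullets on both sides, and
any continuous effectiveness functions increasing strictly from $0$ to $1$,
we determine the value and construct $\eps$-optimal strategies
(Theorems~\ref{t:guar} and~\ref{t:main}).
\item
For $m$ silent bullets against $n$ noisy ones we construct optimal
strategies, assuming that the effectiveness functions have continuous
positive derivatives in $(0,1)$ (Theorem~\ref{t:sn}).
\item
For equal effectiveness functions we obtain an asymptotic formula for the
value, uniform in the orders of the bullets (Theorem~\ref{t:as}).
\end{enumerate}

The indifference principle and the term $T$-strategy are taken
from~\cite{pos}. Our recursion extends that of~\cite{fk}, which is also
the source of the short random delays used to avoid simultaneous shots.
Bullets held only with some probability appear in~\cite{ter,try}.
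The informed player's use of a posterior probability as a state variable,
and the uninformed player's use of a vector of payoffs indexed by the
opponent's types, go back to Aumann and Maschler~\cite{am}.
The main new step is Lemma~\ref{l:key}. It shows that a player who guards
against two adjacent values of the opponent's stock is protected against
all the others.

\section{Posing the problem}

Player I has $m\ge1$ bullets and fires them in the order $m,m-1,\dots,1$
during the time interval $[0,1]$. Those with numbers in a set $S_1$ are
silent, and the others are noisy. Player II has $n\ge1$ bullets and a
set~$S_2$. A shot of the $j$-th player at the moment $t$ hits with
probability $P_j(t)$, independently of the other shots. Throughout the
paper the {\it effectiveness functions\/} $P_j$ are continuous and strictly
increasing, with $P_j(0)=0$ and $P_j(1)=1$. Put $p=1-P_1$, $q=1-P_2$.

The game stops at the first hit. Player I receives $A_1>0$ if he alone
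hits, and pays $A_2>0$ if Player II alone hits. He receives $0$ if both hit
at once or nobody hits. All these data are known to both players. By an
affine change we {\it normalize\/} the three payoffs to
$$
1,\qquad 0,\qquad d=A_2/(A_1+A_2).
$$
Exchanging the players replaces a normalized payoff $K$ by $1-K$.

A {\it plan\/} is a nondecreasing sequence of firing moments for all the
remaining bullets of a player. A pure strategy specifies an initial plan.
Whenever the player hears shots at a moment $t<1$ (he learns how many), it
specifies a new plan in $(t,1]$, which is a Borel function of all he has
heard. Shots planned for the moment $t$ itself are fired. In a mixed
strategy the plans also depend on a private random element.

It is useful to allow an uncertain stock. Put
$$
X=\{0,1,\dots,m\}\cup\bigcup_{i\in S_1}[i-1,i],\qquad
\theta(x)=x-\up x+1\in(0,1],
$$
and define $Y$ in the same way from $n$ and $S_2$. A player is at the
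{\it level\/} $x$ if he holds his last $\up x$ bullets with probability
$\theta(x)$ and his last $\up x-1$ bullets otherwise, and only he knows
which is the case. Denote by $G_{xy}$ the duel started from the levels
$x\in X$, $y\in Y$, with independent stocks. The original game is $G_{mn}$.
A point $(x,y)$ is called {\it interior\/} if $xy>0$, and a {\it boundary\/}
point otherwise.

Let $g_t(z)$ and $h_t(z)$, $z\ge0$, be the piecewise linear interpolations
of the sequences $p(t)^i$ and $q(t)^i$ ($i=0,1,\dots$; $0^0=1$). Thus
$g_t(z)=p(t)^{\up z-1}(1-\theta(z)P_1(t))$ for $z>0$, and
$g_1(z)=h_1(z)=\max(1-z,0)$. A player facing an empty gun waits until
$t=1$, so at the boundary points the value of $G_{xy}$ is
\begin{equation}
\label{bd}
W(x,0)=1-(1-d)g_1(x),\qquad W(0,y)=d\,h_1(y).
\end{equation}

For a function $f$ on $X$ and $x>0$, let $\nabla f(x)$ be the left
derivative if the bullet $\up x$ is silent, and the difference
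$f(x)-f(x-1)$ if it is noisy. We use the same notation on $Y$. Put
$$
\mu(t,x)=\frac{P_1(t)}{1-\theta(x)P_1(t)},\qquad
\nu(t,y)=\frac{P_2(t)}{1-\theta(y)P_2(t)}.
$$
Both functions increase strictly in $t$. We will show that the game is
solved by the system
\begin{equation}
\label{sys}
\nabla_xW=(1-W)\,\mu(T,x),\qquad -\nabla_yW=W\,\nu(T,y).
\end{equation}
A {\it solution\/} of this system consists of a continuous function
$W\colon X\times Y\to[0,1]$ satisfying \eqref{bd} and a function
$T(x,y)\in(0,1)$ on the interior points, such that \eqref{sys} holds at
every interior point.

\section{$T$-tables and $T$-strategies}

Fix an integer $N\ge2$. The {\it grid\/} consists of the points of
$X\times Y$ whose coordinates are multiples of $1/N$. For a grid coordinate
$x>0$ let $x^-$ be the preceding one, and put
$$
\D x=x-x^-,\qquad \theta^-(x)=\theta(x)-\D x\in[0,1-1/N],
$$
$$
a_x(t)=\frac{1-\theta(x)P_1(t)}{1-\theta^-(x)P_1(t)}.
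$$
So $\D x=1/N$ within a silent bullet, while $\D x=1$ and $a_x=p$ for a
noisy one. The function $a_x$ is continuous and strictly decreasing,
$a_x(0)=1$, and $g_t(x)=a_x(t)g_t(x^-)$. Moreover,
\begin{gather}
\label{a1}
1-a_x(t)=\frac{\D x\,P_1(t)}{1-\theta^-(x)P_1(t)},\qquad
\frac1{a_x(t)}-1=\D x\,\mu(t,x),\\
\label{a2}
a_x(t)-a_x(t')=\frac{\D x\,(P_1(t')-P_1(t))}
{(1-\theta^-(x)P_1(t))(1-\theta^-(x)P_1(t'))}.
\end{gather}
Define $y^-$, $\D y$, $\theta^-(y)$ and $b_y(t)$ for Player II in the same
way. Replacing $\nabla$ in \eqref{sys} by backward difference quotients on
the grid, we obtain the recursion
\begin{equation}
\label{rec}
\begin{aligned}
1-W(x,y)&=a_x(T(x,y))\,(1-W(x^-,y)),\\
W(x,y)&=b_y(T(x,y))\,W(x,y^-).
\end{aligned}
\end{equation}
At the boundary points we use \eqref{bd} and put $T=1$. Then the first
equation also holds for $x>0=y$, and the second for $x=0<y$.

\begin{lm}
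\label{l:table}
The recursion \eqref{rec} has a unique solution $W=W^N$, $T=T^N$.
At the interior points $0<W<1$ and $0<T<1$. The function $T$ is
nonincreasing in each variable.
\end{lm}

\begin{pf}
Let $(x,y)$ be interior, and assume the assertions at all other grid points
with coordinates not exceeding $x$ and $y$. Write $a=a_x$, $b=b_y$ and
\begin{equation}
\label{wsr}
w=W(x^-,y^-),\qquad s=T(x^-,y),\qquad r=T(x,y^-).
\end{equation}
Then $W(x^-,y)=b(s)w<1$ and $W(x,y^-)=1-a(r)(1-w)>0$. Adding the equations
\eqref{rec}, we see that $T(x,y)$ must be a root of
\begin{equation}
\label{F}
F(t):=a(t)\bigl(1-b(s)w\bigr)+b(t)\bigl(1-a(r)(1-w)\bigr)=1.
\end{equation}
The function $F$ is continuous and strictly decreasing, and $F(0)>1$.
Exchanging the players if necessary, assume $s\le r$. It suffices to prove
that $F(s)\le1$, with strict inequality if $s=1$. Indeed, the root is then
unique, lies in $(0,1)$ and does not exceed $s$, and \eqref{rec} gives
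$0<W(x,y)<1$. We have
\begin{equation}
\label{Fs}
1-F(s)=(1-b(s)w)(1-a(s))-b(s)(1-w)(1-a(r)).
\end{equation}
If $s=r$ or $w=1$, this equals $(1-b(s))(1-a(s))>0$. In particular, the
case $s=1$ is settled.

Let $s<r$ and $w<1$. Then $s<1$, so $x^->0$. Let $x'$ be the grid
coordinate preceding $x^-$. Since $T(x',y)\ge s$, the second equation
\eqref{rec} gives
$$
W(x^-,y)-W(x',y)\ge b(s)\bigl(w-W(x',y^-)\bigr).
$$
Express both differences by means of the first equation \eqref{rec} and
\eqref{a1}. As $T(x^-,y^-)\ge r$, we get
\begin{equation}
\label{slope}
(1-b(s)w)\,\mu(s,x^-)\ge b(s)(1-w)\,\mu(r,x^-).
\end{equation}
Here $\mu(r,x^-)$ is finite, because $w<1$ implies
$a_{x^-}(T(x^-,y^-))>0$. For $t\le r$ the quantity $1-a(t)$ equals
$\D x\,\mu(t,x^-)$ if $x^-$ is not an integer, and
$\D x\,p(t)\mu(t,x^-)$ if it is. Since $p(s)\ge p(r)$, in both cases
\eqref{slope} shows that \eqref{Fs} is nonnegative.
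\end{pf}

We call this solution the {\it $T$-table}, and omit the index $N$ until the
end of the section. Let $(x,y)$ be interior and $T=T(x,y)$. Iterating
\eqref{rec} and using the monotonicity of the table, we get for grid
coordinates $x'\le x$, $y'\le y$
\begin{equation}
\label{chord}
\frac{W(x,y)}{h_T(y)}\le\frac{W(x,y')}{h_T(y')},\qquad
\frac{1-W(x,y)}{g_T(x)}\le\frac{1-W(x',y)}{g_T(x')}.
\end{equation}

Player I does not know the number $j$ of his opponent's bullets, so he
needs a target payoff for every $j$. Put
$$
\ff_{xy}(z)=c(x,y)\,h_{T(x,y)}(z),
$$
where $c(x,y)=W(x,y)/h_{T(x,y)}(y)$ at the interior points,
$c(x,0)=W(x,0)$ and $c(0,y)=d$. By \eqref{bd}, \eqref{rec} and
\eqref{chord}, we have $0\le\ff_{xy}\le1$ and
\begin{equation}
\label{ff}
\ff_{xy}(y')\le W(x,y')\ \text{ for }y'\le y,
\ \text{ with equality for }y'=y\text{ and }y'=y^-.
\end{equation}
The error due to the grid will be absorbed by a small correction. Put
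$$
\rho(t)=\int_{P_2(t)}^1\frac{du}{N-(N-1)u},\qquad
\Phi_{xy}(j)=\ff_{xy}(j)-\rho(T(x,y)).
$$
The function $\rho$ decreases from
$$
\rho(0)=\eps_N:=\frac{\log N}{N-1}<1
$$
to $\rho(1)=0$. In particular, $|\Phi_{xy}(j)|\le1$.

At an interior point, with $T=T(x,y)$ and the notation \eqref{wsr}, define
the nonnegative numbers
$$
\alpha=(1-w)\bigl(a_x(T)-a_x(r)\bigr),\qquad
\beta=W(x,y^-)\bigl(b_y(T)-b_y(r)\bigr).
$$
Put $\lambda=\lambda(x,y)=\beta/(\alpha+\beta)$ if $\up y\in S_2$ and
$\alpha+\beta>0$. Otherwise put $\lambda=1$.

\begin{lm}
\label{l:key}
Let $(x,y)$ be an interior grid point, $T=T(x,y)$, and let $j\ge0$ be an
integer.
\begin{enumerate}
\item[\rm(a)]
If $t\le T$ and $j\ge1$, then $q(t)\Phi_{xy}(j-1)\ge\Phi_{xy}(j)$.
\item[\rm(b)]
If $t\le T$ and $1\le j\le y$, then $q(t)\Phi_{x,j-1}(j-1)\ge\Phi_{xy}(j)$.
\item[\rm(c)]
If $t\ge T$, and either $\up y\in S_2$ or $j\ge y$, then
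$$
\lambda\bigl[1-a_x(t)+a_x(t)\Phi_{x^-y}(j)\bigr]
+(1-\lambda)\Phi_{xy^-}(j)\ge\Phi_{xy}(j).
$$
\end{enumerate}
\end{lm}

\begin{pf}
Part (a) follows from $q(T)\ff_{xy}(j-1)=\ff_{xy}(j)$ and
$q(T)\le q(t)\le1$. For (b), note that
$\ff_{x,j-1}(j-1)=W(x,j-1)\ge\ff_{xy}(j-1)$ by \eqref{ff}, and
$T(x,j-1)\ge T$. Hence $\Phi_{x,j-1}(j-1)\ge\Phi_{xy}(j-1)$, and (a) applies.

The left hand side of (c) is nondecreasing in $t$, so let $t=T$. Put
\begin{align*}
D_1(z)&=1-a_x(T)+a_x(T)\ff_{x^-y}(z)-\ff_{xy}(z),\\
D_2(z)&=\ff_{xy^-}(z)-\ff_{xy}(z).
\end{align*}
From \eqref{rec}, \eqref{ff} and $\ff_{xy^-}(y)=b_y(r)W(x,y^-)$ we obtain
\begin{equation}
\label{D}
D_1(y^-)=-\alpha,\quad D_1(y)=0,\qquad D_2(y^-)=0,\quad D_2(y)=-\beta.
\end{equation}
For a constant $\delta\ge0$ consider the function
$D=\lambda D_1+(1-\lambda)D_2+\delta$ and the sequence $e_j=D(j)/q(T)^j$.
The only negative term of $D$ is $-\ff_{xy}$, and it contributes a constant
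to $e_j$. The other terms contribute nonnegative multiples of sequences
$\zeta^j$ with $\zeta\ge0$. Therefore {\it the sequence $e_j$ is convex}.

Suppose the bullet $\up y$ is noisy. Then $y$ is an integer, $y^-=y-1$ and
$\lambda=1$. Take $\delta=0$. By \eqref{D}, $e_{y-1}\le0=e_y$, so
$D_1(j)\ge0$ for $j\ge y$. Since $\rho(s)\le\rho(T)$, this proves (c).

Suppose the bullet $k=\up y$ is silent. Take
$\delta=\lambda\alpha=(1-\lambda)\beta$. The function $D$ is linear on
$[k-1,k]$, and by \eqref{D} it vanishes at the two points $y^-$, $y$ of
this segment. Hence $e_{k-1}=e_k=0$, and convexity gives $D(j)\ge0$ for all
$j\ge0$. The difference between the two sides of (c) is therefore at least
$$
(1-\lambda)\bigl(\rho(T)-\rho(r)-\beta\bigr).
$$
Now $W(x,y^-)=\ff_{xy^-}(y^-)\le h_r(y^-)\le1-\theta^-(y)P_2(r)$.
Using \eqref{a2} for $b_y$ and $\theta^-(y)\le1-1/N$, we get
$$
\beta\le\frac{P_2(r)-P_2(T)}{N-(N-1)P_2(T)}\le\rho(T)-\rho(r).
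$$
This proves (c) in the silent case as well.
\end{pf}

Put $J=N(m+n)$, and take $\gamma>0$ so small that $T(x,y)+J\gamma<1$ at all
interior grid points. In the {\it $T$-strategy\/} with parameters $N$ and
$\gamma$, Player I keeps a {\it state\/} $(x,y)$ on the grid. Initially it
is the pair of starting levels. Later $y$ is only his guess at the
opponent's level. The rules are as follows.
\begin{enumerate}
\item
On entering an interior state $(x,y)$ at a moment $t_0$, he puts
$t_1=\max(t_0,T(x,y))$ and draws a {\it decision moment\/} $t$ uniformly
from $(t_1,t_1+\gamma)$.
\item
If he hears the opponent's bullet number $j$ before $t$, he passes at once
to the state $(x,j-1)$.
\item
Otherwise he tosses a coin at the moment $t$. With probability
$1-\lambda(x,y)$ he passes to $(x,y^-)$ without firing. With probability
$\lambda(x,y)$ he {\it acts\/} and passes to $(x^-,y)$. To act means to
fire the bullet $\up x$, if he still holds it, with probability
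\begin{equation}
\label{fire}
\frac{\D x}{\theta(x)\,(1-\theta^-(x)P_1(t))}\le1.
\end{equation}
\item
In a boundary state he keeps his remaining bullets until $t=1$.
\end{enumerate}
Simultaneous shots of the opponent are processed one by one. A shot heard
exactly at a decision moment will be seen to have probability zero, so the
response to it is immaterial. The $T$-strategy of Player II is obtained by
exchanging the players.

\begin{thm}
\label{t:guar}
Let $\omega$ be the largest increment of $P_1$ or $P_2$ on a segment of
length at most $J\gamma$. If the duel starts from a grid point $(x_0,y_0)$,
then the $T$-strategy of Player I guarantees a normalized payoff of at
least
$$
W^N(x_0,y_0)-\eps_N-n\omega,
$$
and the $T$-strategy of Player II holds it to at most
$W^N(x_0,y_0)+\eps_N+m\omega$.
\end{thm}

\begin{pf}
By symmetry it suffices to consider Player I. Fix the initial stock and a
pure strategy of Player II, and continue the play as if all shots missed.
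Let $j$ denote the current number of Player II's bullets.

Player II holds a noisy bullet number $l$ if and only if $l\le y$. Indeed,
this is true initially and is preserved by rule~2. Rule~3 lowers $y$ only
within a silent bullet, so it preserves this property too. Thus $j\le y$
whenever bullet $j$ is heard, and $j\ge y$ whenever the bullet $\up y$ is
noisy. These are the hypotheses of Lemma~\ref{l:key}(b),(c).

Every transition lowers a coordinate of the state. Hence there are at most
$J$ transitions, and $T(x,y)$ does not decrease along them. By induction,
the $k$-th moment drawn in rule~1 is at most $T(x,y)+k\gamma$. So an
interior state is left by the moment $T(x,y)+J\gamma$, and a boundary state
is reached before $t=1$. Player II can change his plan only at a transition,
and each new decision moment has a density given the past. Therefore,
almost surely, none of his shots falls on a decision moment.

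By the {\it record\/} we mean the sequence of decisions of Player I and
shots of Player II, with their moments, up to the arrival at the boundary.
The probability \eqref{fire} equals $1$ when $\theta^-(x)=0$. So for an
integer $x$ Player I holds exactly $x$ bullets, and a noisy bullet is fired
precisely when he acts. Consequently the record does not depend on his
initial stock or on the outcomes of the lotteries \eqref{fire}.

We claim that, given the record and given that all his shots so far have
missed, Player I is at the level $x$. Assume this before an action at the
moment $t$. The action produces a shot with conditional probability
$f=\D x/(1-\theta^-(x)P_1(t))$. By \eqref{a1}, it produces no hit with
probability $1-fP_1(t)=a_x(t)$. In that case he still holds the bullet
$\up x$ with probability $(\theta(x)-f)/a_x(t)=\theta^-(x)$, so he is at
the level $x^-$. The claim follows by induction.

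Given the record so far, let $\Pi$ be the probability that Player I has
already won, and $\Psi$ the probability that nobody has hit. A shot of
Player II multiplies $\Psi$ by $q(t)$. An action of Player I adds
$\Psi(1-a_x(t))$ to $\Pi$ and multiplies $\Psi$ by $a_x(t)$. Put
$$
Z=\Pi+\Psi\,\Phi_{xy}(j).
$$
By Lemma~\ref{l:key}(a),(b), a silent or noisy shot of Player II at
$t\le T(x,y)$ does not decrease $Z$. Since $|\Phi|\le1$, a shot at
$t\le T(x,y)+J\gamma$ decreases it by at most $\omega$. At a decision
moment the coin is independent of the past, so by Lemma~\ref{l:key}(c) the
expected change of $Z$ is nonnegative. There are at most $n$ shots and $J$
decisions. Hence the expectation of the final value of $Z$ is at least
$\ff_{x_0y_0}(j_0)-\eps_N-n\omega$, where $j_0$ is the initial stock of
Player II.

In the final state $\Phi_{xy}(j)$ equals $0$ if $j\ge1$. If $j=0$, it equals
$W(x,0)$, which is what Player I gets from the level $x$ by rule~4. So his
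expected payoff given the record is at least the final value of $Z$.
It remains to average over $j_0$. The mean of $\ff_{x_0y_0}(j_0)$ is
$\ff_{x_0y_0}(y_0)=W^N(x_0,y_0)$.
\end{pf}

\section{The value of the game}

Uniqueness for the system \eqref{sys} follows from the usual maximum
principle argument.

\begin{lm}
\label{l:comp}
Let $(W,T)$ be a solution of \eqref{sys}. Let $V\colon X\times Y\to[0,1]$
be continuous, with $V\ge W$ at the boundary points. Suppose that at each
interior point $\nabla_xV$ and $\nabla_yV$ exist and satisfy
$$
\nabla_xV\ge(1-V)\,\mu(t,x),\qquad -\nabla_yV\le V\,\nu(t,y)
$$
for some $t=t(x,y)\in(0,1)$. Then $V\ge W$ everywhere.
\end{lm}

\begin{pf}
Otherwise $W-V$ attains a positive maximum at an interior point. There
$\nabla_x(W-V)\ge0$ and $\nabla_y(W-V)\ge0$, so
$$
(1-W)\mu(T,x)\ge(1-V)\mu(t,x),\qquad W\nu(T,y)\le V\nu(t,y).
$$
As $W>V$, the first inequality gives $T>t$ and the second gives $T<t$.
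\end{pf}

\begin{thm}
\label{t:main}
Let $P_1$, $P_2$ be continuous and strictly increasing from $0$ to $1$, and
let $m$, $n$, $S_1$, $S_2$ be arbitrary. Then the system \eqref{sys} has
exactly one solution $(W,T)$. On the interior points $0<W<1$, and $T$ is
continuous and nonincreasing in each variable. The normalized value of
$G_{xy}$ is $W(x,y)$, so the value of the original duel is
$$
(A_1+A_2)\,W(m,n)-A_2.
$$
At all grid points
\begin{equation}
\label{err}
|W-W^N|\le\frac{\log N}{N-1}.
\end{equation}
For any $\eps>0$ the $T$-strategies are $\eps$-optimal in $G_{mn}$ if $N$ is
large enough and then $\gamma$ is small enough.
\end{thm}

\begin{pf}
\underline{The value}.
The lower and upper values of $G_{xy}$ are continuous on $X\times Y$,
because moving a level by $\delta$ within a silent bullet changes the payoff
of any pair of strategies by at most $\delta$. Letting $\gamma\to0$ in
Theorem~\ref{t:guar}, we see that on the grid both lie within $\eps_N$ of
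$W^N$. From now on let $N$ run through the powers of~$2$. The grids are
nested and their union is dense. Hence $G_{xy}$ has a value $v(x,y)$, the
function $v$ is continuous, and it satisfies \eqref{bd} and, for every
$N\ge2$, the bound \eqref{err}. The assertion on $\eps$-optimality follows.

By firing all his bullets at one moment $t$, Player I ensures that
\begin{equation}
\label{crude}
v(x,y)\ge q(t)^n\,(1-g_t(x)).
\end{equation}
This and the symmetric bound give $0<v<1$ at the interior points.
It remains to find $T$ such that $(v,T)$ solves \eqref{sys}, and to prove
uniqueness.

\underline{Bounds for $T^N$}.
Let $(x,y)$ be an interior grid point. By \eqref{chord} with $x'=y'=0$, the
number $t=T^N(x,y)$ satisfies
$$
g_t(x)\,(1-v(0,y))+h_t(y)\,v(x,0)\ge1.
$$
The left hand side is continuous in $t$ and does not involve $N$. At $t=1$
it equals $1-(1-g_1(x))(1-h_1(y))<1$. Therefore $\sup_NT^N(x,y)<1$.

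Next give Player I additional noisy bullets numbered $m+1,\dots,m+k$. This
does not change the table at the old points. By \eqref{crude} we can fix
$k$ such that $1-v(m+k,n)\le\frac12(1-v(m,n))$. Lemma~\ref{l:table} and
\eqref{rec} give
$$
1-W^N(m+k,n)\ge p(T^N(m,n))^k\,(1-W^N(m,n)).
$$
Hence $\limsup_N p(T^N(m,n))^k\le\frac12$. Since $T^N\ge T^N(m,n)$ on
$X\times Y$, the functions $T^N$ are uniformly bounded away from $0$.

\underline{Equicontinuity}.
Write $T=T^N(x,y)$, $a=a_x$, $b=b_y$, and use the notation \eqref{wsr}.
The equation \eqref{F} can be rewritten as
$$
w\,\frac{b(T)-b(s)}{b(T)}+(1-w)\,\frac{a(T)-a(r)}{a(T)}
=\frac{(1-a(T))(1-b(T))}{a(T)\,b(T)}.
$$
By \eqref{a1} and \eqref{a2} it follows that
\begin{equation}
\label{lip}
w\,\frac{P_2(s)-P_2(T)}{\D x}+(1-w)\,\frac{P_1(r)-P_1(T)}{\D y}
\le\frac1{p(T)\,q(T)}.
\end{equation}
Both terms on the left are nonnegative. Also $w\ge W^N(x^-,y)$ and
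$1-w\ge1-W^N(x,y^-)$.

Fix an interior point $(x_0,y_0)$ of one of the grids, and let $Q$ be the
set of points of $X\times Y$ with $x\ge x_0$, $y\ge y_0$. For large $N$ the
functions $W^N$, $1-W^N$ and $1-T^N$ are bounded below on the grid points of
$Q$ by a positive constant. By \eqref{lip}, on these points $P_2(T^N)$ is
Lipschitz in $x$ and $P_1(T^N)$ is Lipschitz in $y$, uniformly in $N$.
The inverses of $P_1$ and $P_2$ are uniformly continuous, so the $T^N$ have
a common modulus of continuity on $Q$. A diagonal argument now gives a
subsequence and a continuous function $T$ on the interior points such that
$T^N-T\to0$ uniformly on the grid points of each $Q$. This function is
nonincreasing in each variable and takes values in $(0,1)$.

\underline{Passage to the limit}.
Let $y>0$ belong to one of the grids. If the bullet $i$ is noisy, the first
equation \eqref{rec} at $x=i$ becomes in the limit the first equation
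\eqref{sys} for $(v,T)$. If it is silent, take grid coordinates
$i-1<x'<x\le i$ and sum the increments of $W^N$ between them. By
\eqref{rec} and \eqref{a1} we obtain a Riemann sum, and in the limit
$$
v(x,y)-v(x',y)=\int_{x'}^x(1-v(\xi,y))\,\mu(T(\xi,y),\xi)\,d\xi.
$$
By continuity both conclusions extend to all $y>0$ in $Y$, and the last one
to all $i-1<x'<x\le i$. The integrand is continuous on $(i-1,i]$. Thus the
first equation \eqref{sys} holds at every interior point, and the second
follows by symmetry.

\underline{Uniqueness}.
Applying Lemma~\ref{l:comp} to two solutions in both orders, we see that
$W=v$ for every solution. Then \eqref{sys} determines $T$.
\end{pf}

\section{Silent bullets against noisy bullets}

In this section $S_1=\{1,\dots,m\}$ and $S_2=\varnothing$. Write
$W_k(x)=W(x,k)$ and $T_k(x)=T(x,k)$, and put $T_0=1$. Then
$W_0(x)=d+(1-d)\min(x,1)$, and for $1\le k\le n$ the system reads
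\begin{equation}
\label{sn}
W_k'=(1-W_k)\,\mu(T_k,x),\qquad W_k=q(T_k)\,W_{k-1},\qquad W_k(0)=0.
\end{equation}
Equivalently, $T_1,\dots,T_n$ are the unique continuous functions
$(0,m]\to(0,1)$ such that
\begin{equation}
\label{int}
\exp\left(-\int_0^x\mu(T_k(\xi),\xi)\,d\xi\right)
+W_0(x)\prod_{l=1}^kq(T_l(x))=1.
\end{equation}
This is the equation of the noisy fighter-bomber duel~\cite{pos}, with
$\mu$ in place of $-\log p$ and with the additional factor $W_0$.

Assume now that $P_1$ and $P_2$ have continuous positive derivatives in
$(0,1)$. Put
$$
\kappa_k(x)=\frac{(1-W_k)\,P_1'(T_k)}
{W_{k-1}\,P_2'(T_k)\,(1-\theta(x)P_1(T_k))^2},\qquad
H_k=W_k'-q(T_k)W_{k-1}'.
$$

\begin{lm}
\label{l:strict}
For $1\le k\le n$ and non-integer $x\in(0,m)$, the function $T_k$ is
continuously differentiable, $T_k'<0$, and $W_k''=-\kappa_kH_k$.
\end{lm}

\begin{pf}
Off the integers the function $q(T_k)=W_k/W_{k-1}$ is continuously
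differentiable. Hence so is $T_k$, and
$H_k=-W_{k-1}P_2'(T_k)T_k'\ge0$. Since $\partial\mu/\partial x=\mu^2$,
differentiating \eqref{sn} gives
$$
W_k''=(1-W_k)\,\frac{\partial\mu}{\partial t}\,T_k'=-\kappa_kH_k\le0.
$$
As also $W_{k-1}''\le0$, we get
$$
H_k'\ge-\bigl(\kappa_k+W_{k-1}'/W_{k-1}\bigr)H_k,
$$
and the coefficient is bounded on compact subsets of $(0,m]$. At an integer
$0<i<m$ we have $W_l'(i+0)=p(T_l(i))W_l'(i-0)$ for all $l\ge0$. Since
$T_{k-1}\ge T_k$, this gives $H_k(i+0)\ge p(T_k(i))H_k(i-0)$. Thus if $H_k$
is positive at some point, it stays positive to the right of that point.

It remains to exclude the case $H_k=0$ on an interval $(0,\delta)$,
$\delta<1$. In that case $T_k$ is constant and $W_k$ is linear on the
interval, so $W_{k-1}$ is linear too. If $k\ge2$, it follows that
$H_{k-1}=0$ there. Descending, we find that $T_1$ is constant near $0$.
This is impossible, because $q(T_1)=W_1/W_0$ is positive and tends to $0$
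as $x\to+0$.
\end{pf}

Let $k$ be the current number of Player II's bullets. Both players can
compute the following continuous function $x(t)$, with $x(0)=m$. While
$xk>0$, it is constant as long as $t<T_k(x)$, and afterwards decreases so
that $t=T_k(x)$. Once $xk=0$, it stays constant. Since $T_{k-1}\ge T_k$, we
have $t\le T_k(x)$ whenever $xk>0$.

Consider the strategies in which, before $t=1$, the players fire only while
$x$ decreases. Player I fires the bullet $\up x$, if he still holds it, and
Player~II fires his next bullet, with the respective hazard rates
\begin{equation}
\label{haz}
\frac{|dx|}{\theta(x)\,(1-\theta(x)P_1(t))}
\qquad\text{and}\qquad \kappa_k(x)\,|dx|.
\end{equation}
All remaining bullets are fired at $t=1$.

\begin{thm}
\label{t:sn}
Suppose in addition that $P_1$ and $P_2$ have continuous positive
derivatives in $(0,1)$. Then the strategies \eqref{haz} form a saddle point
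in the duel of $m$ silent bullets against $n$ noisy bullets. The value is
$$
(A_1+A_2)\prod_{k=1}^n q(T_k(m))-A_2,
$$
where the functions $T_k$ are determined by \eqref{int}.
\end{thm}

\begin{pf}
The formula for the value follows from Theorem~\ref{t:main} and
$W_0(m)=1$. The hazard measures \eqref{haz} have no atoms. So if either
player follows his strategy, the two players almost surely never fire at
the same moment $t<1$.

Let Player I follow \eqref{haz} against a pure strategy of Player II, that
is, against fixed firing moments. The first rate is not integrable as
$\theta\to0$, so the bullet $i$ is fired before $x$ reaches $i-1$. Let $\pi$
be the probability that Player I holds the bullet $\up x$, given that all
his shots have missed. By Bayes' rule,
$$
\frac{d\pi}{dx}=\frac{\pi(1-\pi P_1(t))}{\theta(1-\theta P_1(t))},
\qquad \pi=\theta=1\ \text{ at }x=i.
$$
Hence $\pi=\theta(x)$, and the hazard rate of his hits is
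$\mu(t,x)\,|dx|$. With $\Pi$ and $\Psi$ as in the proof of
Theorem~\ref{t:guar}, the quantity $\Pi+\Psi W_k(x)$ is constant between the
shots of Player II, by \eqref{sn}. It does not decrease at such a shot,
since $q(t)W_{k-1}(x)\ge W_k(x)$ when $t\le T_k(x)$ or $x=0$. As
$t\to1-0$, either $k=0$ and Player I then obtains $W_0(x)$, or $k\ge1$ and
$W_k(x)\to W_k(0)=0$. So his payoff is at least $W_n(m)$.

Now let Player II follow \eqref{haz} against a pure strategy of Player I,
whose current number of bullets we denote by $i$. For $x>0$ put
$$
\psi_0(x,z)=(1-d)g_1(z),\qquad
\psi_k(x,z)=(1-W_k(x))\,\frac{g_{T_k(x)}(z)}{g_{T_k(x)}(x)}\quad(k\ge1).
$$
These functions are continuous and piecewise continuously differentiable
in~$x$. They take values in $[0,1]$, because by \eqref{sn} and the
monotonicity of $T_k$
$$
1-W_k(x)\le\exp\left(-\int_0^x\mu(T_k(x),\xi)\,d\xi\right)=g_{T_k(x)}(x).
$$
Let $\Pi$ now be the probability that Player II has already won, given the
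firing moments so far, and put $Z=\Pi+\Psi\,\psi_k(x,i)$. Initially
$Z=1-W_n(m)$. While $xk>0$, a shot of Player I does not decrease $Z$,
because $t\le T_k(x)$. The expected growth of $Z$ per unit decrease of $x$
is $\Psi D(i)$, where
$$
D(z)=-\frac{\partial\psi_k}{\partial x}(x,z)
+\kappa_k\bigl[1-q(T_k)+q(T_k)\psi_{k-1}(x,z)-\psi_k(x,z)\bigr].
$$
Let $x$ be non-integer. For $z\in[\up x-1,\up x]$ and all $l\ge0$ we have
$$
\psi_l(x,z)=1-W_l(x)-W_l'(x)(z-x).
$$
On this segment, therefore, $D(z)=(W_k''+\kappa_kH_k)(z-x)=0$ by
Lemma~\ref{l:strict}. The sequence $D(i)/p(T_k)^i$ is an affine function of
$i$ plus a nonnegative combination of sequences $\zeta^i$, $\zeta\ge0$. It
is convex and vanishes at two consecutive integers. Hence $D(i)\ge0$ for
all $i\ge0$.

Thus $Z$, stopped when $k=0$ or $x=\delta$, is a bounded submartingale for
every $\delta\in(0,1)$. Let $\delta\to0$. By bounded convergence it suffices
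to check that the limit of $Z$ is almost surely at most the normalized
payoff of Player II given the firing moments.

If the process stops with $k=0$, this holds because $\psi_0(x,i)$ is $1-d$
for $i=0$ and $0$ for $i\ge1$. Suppose $x\to0$ with $k\ge1$ bullets left. If
$T_k(+0)=1$, then $\psi_k(x,i)$ tends to $0$ for $i\ge1$ and to $1$ for
$i=0$. In the latter case Player~II does win at $t=1$. If $T_k(+0)<1$, then
$k\ge2$, since $T_1(+0)=1$. Then $W_{k-1}(x)=O(x)$, so
$\int_0^1\kappa_k\,dx=\infty$, and this case has probability zero.
Hence Player II secures $1-W_n(m)$.
\end{pf}

\section{The advantage of silence}

Put
$$
L_1=\sum_{i\in S_1}\frac1i,\qquad L_2=\sum_{j\in S_2}\frac1j.
$$
Recall that bullet number $1$ is fired last.

\begin{thm}
\label{t:as}
If $P_1=P_2$, then
\begin{equation}
\label{as}
W(m,n)=\frac m{m+n}+\frac{mn\,(L_1-L_2)}{2(m+n)^3}
+O\left(\frac1{m+n}\right),
\end{equation}
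where the implied constant is absolute.
\end{thm}

\begin{pf}
After a change of time we may assume $P_1(t)=P_2(t)=t$. We prove the upper
bound by Lemma~\ref{l:comp}. The lower bound then follows by exchanging the
players.

For real $x\in(0,m]$ let $\sigma_1(x)=\theta(x)$ if $\up x\in S_1$, and
$\sigma_1(x)=0$ otherwise. Define $\sigma_2(y)$ similarly. Let $C\ge3$ be a
constant to be chosen, and put $u=x+C$, $M=u+y$,
$$
\Lambda=\int_0^x\frac{\sigma_1(\xi)}{\xi+C}\,d\xi
-\int_0^y\frac{\sigma_2(\eta)}{\eta}\,d\eta-\frac1{\sqrt M},
$$
$$
f=\frac\Lambda M,\qquad V=\frac{ue^f}{ue^f+y}.
$$
Until $C$ is fixed, the implied constants do not depend on it. We have
$\Lambda=O(\log M)$. Clearly $V(x,0)=1$. For large $C$ we have $Ce^f\ge1$,
so $V(0,y)\ge\max(1-y,0)$. Thus $V\ge W$ at the boundary points.

Put $\Gamma=\frac12M^{-3/2}-\Lambda/M$. At an interior point
\begin{equation}
\label{grad}
\begin{aligned}
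\nabla_x(ue^f)&=e^f\left(1+\frac{\sigma_1+u\Gamma}M
+O\Bigl(\frac{\log M}{M^2}\Bigr)\right),\\
\nabla_y(ye^{-f})&=e^{-f}\left(1+\frac{\sigma_2-y\Gamma}M
+O\Bigl(\frac{\log M}{M^2}\Bigr)\right).
\end{aligned}
\end{equation}
Indeed, for left derivatives these formulas hold without the error terms.
On the unit segment corresponding to a noisy bullet the second derivative
is $O(M^{-2}\log M)$, which bounds the error of replacing the derivative by
the difference.

Define $t_1$ and $t_2$ by
$$
\frac1{t_1}=\sigma_1+\frac{y+ue^f}{\nabla_x(ue^f)},\qquad
\frac1{t_2}=\sigma_2+\frac{u+ye^{-f}}{\nabla_y(ye^{-f})}.
$$
We have $1-V=y/(y+ue^f)$ and $V=u/(u+ye^{-f})$. A direct computation, for a
silent and for a noisy bullet alike, gives
$$
\nabla_xV=(1-V)\,\mu(t_1,x),\qquad -\nabla_yV=V\,\nu(t_2,y).
$$
Substituting \eqref{grad} and expanding $e^{\pm f}$, we find
\begin{align*}
1/t_1&=M-y\Lambda/M-u\Gamma+O(M^{-1}\log^2M),\\
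1/t_2&=M+u\Lambda/M+y\Gamma+O(M^{-1}\log^2M).
\end{align*}
Since $\Lambda+M\Gamma=\frac12M^{-1/2}$, it follows that
$$
\frac1{t_2}-\frac1{t_1}=\frac1{2\sqrt M}+O\left(\frac{\log^2M}M\right).
$$
As $M\ge C$, we can fix an absolute constant $C$ such that $0<t_2<t_1<1$ at
all interior points. Lemma~\ref{l:comp} with $t=t_1$ gives $W\le V$.

A silent bullet $i$ contributes $\frac1{2i}+O(i^{-2})$ to the corresponding
integral in $\Lambda$. So at the point $(m,n)$ we have
$\Lambda=\frac12(L_1-L_2)+O(1)$. Finally,
$V=u/M+uy\Lambda/M^3+O(f^2)$, and at $(m,n)$ this is the right hand side
of~\eqref{as}.
\end{pf}

\begin{cor}
Let $P_1=P_2$ and $A_1=A_2$. There is an absolute constant $c$ such that
the duel of $m$ silent bullets against $n$ noisy bullets has a positive
value for $n\le m+\frac14\log m-c$, and a negative value for
$n\ge m+\frac14\log m+c$.
\end{cor}

\begin{pf}
The value has the sign of $2W(m,n)-1$. Here $L_1=\log m+O(1)$ and $L_2=0$,
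so \eqref{as} gives
$$
(m+n)(2W(m,n)-1)=m-n+\frac{\log m}4-\frac{(m-n)^2\log m}{4(m+n)^2}+O(1).
$$
The last fraction is nonnegative, which proves the second assertion.
It is bounded for $m\le n\le m+\frac14\log m$ and is at most $(m-n)/4$ for
$n<m$. This proves the first assertion.
\end{pf}

\section{Conclusions}

\begin{enumerate}
\item
For any prescribed orders of the bullets, the duel is governed by one
function $T(x,y)$ of two levels. It is common to both players and does not
increase when either level grows.
\item
In the system \eqref{sys} a noisy bullet contributes a difference equation.
A silent bullet contributes a differential equation with the same right
hand side. Without silent bullets we recover the recursion of~\cite{fk}.
\item
To play $\eps$-optimally, a player needs to remember only his own level and
one guess at the opponent's level. The guess decreases at random and is
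corrected whenever a shot is heard.
\item
For equal effectiveness functions the sets of silent bullets affect the
normalized value, up to $O(1/(m+n))$, only through $L_1-L_2$.
\item
We have constructed exactly optimal strategies only in the setting of
Theorem~\ref{t:sn}. Duels in which a player may choose the order of his
silent and noisy bullets are not covered by our results.
\end{enumerate}

\section{Appendix. Numerical solution of the game}

Suppose the normalized value is required with precision $\eps$.

Stage 1. Choose $N$ with $\log N/(N-1)\le\eps$ and fill in the boundary of
the grid by \eqref{bd}. By \eqref{err}, this choice does not depend on the
data of the game.

Stage 2. Go through the interior grid points in lexicographic order. At
each of them find the root of the monotone equation \eqref{F}, and then
$W^N$ from \eqref{rec}. The number of scalar equations to be solved is
$$
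\bigl(m+(N-1)|S_1|\bigr)\bigl(n+(N-1)|S_2|\bigr).
$$
The last entry $W^N(m,n)$ is the required approximation, and the same table
defines both $T$-strategies.

A known special case can serve as a test. Let $P_1(t)=P_2(t)=t$ and
$A_1=A_2=1$, and let Player II have one noisy bullet. Put
$R(x)=1/(1-W(x,1))$, so that the value is $1-2/R(m)$. For $x\ge1$ we have
$T=1/R$. By \eqref{sys}, the quantity $R^2-2\theta R$ is constant within a
silent bullet $i\ge2$. Hence for $i\ge2$
$$
R(i)=\begin{cases}
R(i-1)+1,& i\notin S_1,\\
1+\sqrt{1+R(i-1)^2},& i\in S_1.
\end{cases}
$$
If bullet $1$ is noisy, then $R(1)=2$. If it is silent, then on $(0,1]$ the
system reduces to $(1+x)(1-xT)T'=1-2T-T^2$ with $T(+0)=1$. Its solution is
given by
$$
\frac1{1+x}=\frac{1-T}2+\sqrt{\frac{T^2+2T-1}2},
$$
so $1/R(1)=T(1,1)=\sqrt6-2$. For $m=1$ we obtain the classical value
$5-2\sqrt6$ of the silent-noisy duel~\cite{kar}.

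\end{document}
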